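# The Lifetime of the Kernel Bayes' Rule Filter

Claude

*Autonomous unpublished manuscript*

**Abstract** The kernel Bayes' rule (KBR) filter learns a state-space model from one training record and then processes new observations by matrix computation. This article asks how long it can be run. The squared regularization in the KBR makes the zero vector a trap, and with a Gaussian observation kernel one sufficiently distant observation sends the filter there forever. For mixing models we determine when this happens. The direction of the estimate follows the exact filter, while the sum of its weights obeys a random quadratic recursion. With $T$ training points, observations in $\mathbb R^d$, a shrinking bandwidth $\sigma$ and regularization constant $\delta$, the total number of accurate outputs is $\min\{1/\delta,T\sigma^d\}^{\gamma+o(1)}$, where $\gamma\le1$ depends on the tails of the noise. For Student noise this also holds with a small fixed bandwidth. When $\delta$ is the limiting factor, we identify the observation at which the filter dies and show that the rescaled lifetime is asymptotically exponential.

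## 1 Introduction

A filter is usually built once and then left running. When its model is learned from data, two lengths matter: that of the training record and that of the run. Consistency at each fixed time says nothing about how the second may grow with the first.

Kernel means give a nonparametric way to build such a filter. Distributions are represented by weights on the training sample, and the prediction and correction steps become operations on Gram matrices [8, 9]. Since the weights can be negative, the correction step regularizes the square of a covariance operator. Convergence rates for one correction are given in [9], variants with truncated weights are studied in [14, 15], and a combination with sampling is analyzed in [11]. The sensitivity of one correction to its regularization constants is examined in [10]. These results concern a fixed number of updates. Bounds uniform in time are known for other approximate filters, which keep a normalized, nonnegative distribution [4, 12].

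The aim of this article is to determine how many accurate outputs the KBR filter of [8, Table 1.2] produces when it is run forever. To our knowledge, this question has not been considered. The algorithm does not normalize its weights, and we show that their sum has a dynamics of its own. A surprising observation reduces the sum. Usually the filter recovers, but below a threshold the weights are roughly squared at every step and never return.

Section 3 proves this extinction without any mixing or smoothness assumption. Section 4 gives matching upper and lower bounds for mixing models. If $p_t$ is the true predictive density of the $t$-th observation, then for a shrinking bandwidth and sufficient training data the filter dies, with probability tending to one, at the first time that

$$p_t\,p_{t+1}^{1/2}\,p_{t+2}^{1/4}\cdots<\delta .$$

It is accurate at all but a vanishing fraction of the earlier times. The lifetime can be short. For a mixing model with a bounded scalar signal and Cauchy noise, the best lifetime over a polynomial range of tuning parameters is $T^{1/2+o(1)}$.

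## 2 The KBR Filter and Its Total Weight

### 2.1 Preliminary: The Algorithm

Consider a stationary state-space model with states in a standard Borel space $\mathscr X$ and observations in $\mathbb R^d$. The training record $(X_i,Y_i)_{i=1}^{T+1}$ and the test sequence $(x_t,y_t)$ are independent realizations of it. Let $\pi$ and $P_Y$ be the stationary laws of the state and the observation, and let $\pi_t$ be the law of $x_t$ given $y_1,\dots,y_t$.

The state kernel $k_{\mathscr X}$ is measurable, satisfies $k_{\mathscr X}(x,x)\le1$, and has a separable reproducing kernel Hilbert space (RKHS) $\mathscr H$. The kernel mean of a probability $\nu$ is $m_\nu=\int k_{\mathscr X}(\cdot,x)\,d\nu(x)$, and we write $m_t=m_{\pi_t}$. The observation kernel is $k_{\mathscr Y}(y,y')=\varphi_\sigma(y-y')$, where $\varphi_\sigma$ is the density of $N(0,\sigma^2I_d)$. Put $\kappa=\varphi_\sigma(0)$.

Let $G_X,G_Y$ be the $T\times T$ Gram matrices, $G_{XX_{+1}}=(k_{\mathscr X}(X_i,X_{j+1}))_{ij}$, and $\mathbf k_Y(y)=(k_{\mathscr Y}(Y_i,y))_i$. Starting from $\alpha^{(0)}=(1/T,\dots,1/T)$, the filter computes

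$$\mu=(G_X+T\varepsilon I)^{-1}G_{XX_{+1}}(G_X+T\varepsilon I)^{-1}G_X\,\alpha^{(t-1)},\qquad \Lambda=\mathrm{diag}(\mu),\tag{1}$$

$$\alpha^{(t)}=\Lambda G_Y\big((\Lambda G_Y)^2+\delta I\big)^{-1}\Lambda\,\mathbf k_Y(y_t).\tag{2}$$

Its output and its *total weight* are

$$\widehat m_t=\sum_i\alpha_i^{(t)}k_{\mathscr X}(\cdot,X_i),\qquad s_t=\sum_i\alpha_i^{(t)} .$$

Equation (2) is unchanged if $\Lambda$ is multiplied by $c$, the kernel by $c'$, and $\delta$ by $(cc')^2$. Our normalization of $k_{\mathscr Y}$ therefore only fixes the unit of $\delta$.

We use the operator form of these steps. Define

$$\widehat C=\frac1T\sum_i k_{\mathscr X}(\cdot,X_i)\otimes k_{\mathscr X}(\cdot,X_i),\qquad \widehat C_+=\frac1T\sum_i k_{\mathscr X}(\cdot,X_{i+1})\otimes k_{\mathscr X}(\cdot,X_i),$$

and $W=\sum_i\mu_i\,k_{\mathscr Y}(\cdot,Y_i)\otimes k_{\mathscr Y}(\cdot,Y_i)$. The identity $f(AB)A=Af(BA)$ turns Eqs. (1) and (2) into

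$$\mu_i=\frac1T(\widehat R\,\widehat m_{t-1})(X_i),\qquad \widehat R=(\widehat C+\varepsilon I)^{-1}\widehat C_+(\widehat C+\varepsilon I)^{-1},\tag{3}$$

$$\alpha_i^{(t)}=\mu_i\,h_1(Y_i),\qquad h_1=W(W^2+\delta I)^{-1}k_{\mathscr Y}(\cdot,y_t).\tag{4}$$

Note that $\|\widehat R\|\le\varepsilon^{-2}$.

Fix a tolerance $a>0$, and assume that $\|m_t\|\ge2a$ for all $t$, so that zero is never an acceptable answer. If $1\in\mathscr H$, every $a\le1/(2\|1\|)$ qualifies. Call time $t$ *accurate* if $\|\widehat m_t-m_t\|\le a$. The *lifetime* is

$$N=\#\{t\ge1: t\text{ is accurate}\}.$$

This definition credits the filter for every recovery, however late.

### 2.2 An Intuitive Derivation

Suppose for a moment that the observations are discrete and $k_{\mathscr Y}(y,y')=1_{\{y=y'\}}$. Then $W$ is diagonal, and Eq. (4) gives $s_t=q^2/(q^2+\delta)$ with $q=\sum_{i:Y_i=y_t}\mu_i$. The prediction step is linear, so we expect $q\approx s_{t-1}p_t$, where $p_t=p(y_t\mid y_1,\dots,y_{t-1})$. This suggests

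$$\frac1{s_t}\approx1+\frac{\delta}{s_{t-1}^2p_t^2}.$$

Introduce

$$D_t=\prod_{j\ge0}p_{t+j}^{\,2^{-j}},\qquad c_t=\frac{\delta}{D_t},\qquad v_t=\frac{c_t}{s_{t-1}}.\tag{5}$$

Since $D_t^2=p_t^2D_{t+1}$, the recursion becomes $v_{t+1}\approx v_t^2+c_{t+1}$. This is a random iteration of quadratic maps, of the kind studied in [7]. Most $c_t$ are tiny. An isolated value below one is forgotten, whereas a value above one sends $v_t$ to infinity. Section 4 makes this reasoning rigorous for the Gaussian kernel.

## 3 Extinction of the Filter

The first result holds for every choice of $\varepsilon,\delta,\sigma>0$. Let $\widehat P$ be the empirical law of $Y_1,\dots,Y_T$, and let $B(y,\ell)$ be the ball with center $y$ and radius $\ell$.

**Theorem 3.1** *Fix the training record, and let $0<r_0\le a$ satisfy $r_0\kappa^2\|\widehat R\|^2\le\delta$.*

*(i) If $\|\widehat m_t\|\le r_0/2$, then $\|\widehat m_{t+j}\|\le r_0\,2^{-2^j}$ for all $j\ge0$, whatever the later observations are. We then call the filter trapped.*

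*(ii) If $Y_1,\dots,Y_T$ are distinct, there is a ball such that any observation outside it traps the filter, whatever its current weights are. In particular, $N<\infty$ for every unbounded sequence of observations.*

*(iii) Put*

$$\ell=\sigma\sqrt{18\log(8/r_0)},\qquad S=\{y:\widehat P(B(y,\ell))\le r_0/8\},$$

*and $q_S=\inf_x\Pr(y_{t+1}\in S\mid x_t=x)$. Given the training record, $\Pr(N>n)\le(1-q_S)^n$ for all $n$.*

*Proof* By scaling, we may use the kernel $\bar k=k_{\mathscr Y}/\kappa\le1$ and the constant $\bar\delta=\delta/\kappa^2$. Let $b=\|\widehat R\|\,\|\widehat m_{t-1}\|$. Then $|\mu_i|\le b/T$, $\|W\|\le b$, and $b^2/\bar\delta\le\|\widehat m_{t-1}\|^2/r_0$.

(i) By Eq. (4),

$$\|\widehat m_t\|\le\sum_i|\alpha_i^{(t)}|\le b\|h_1\|\le b^2/\bar\delta\le\|\widehat m_{t-1}\|^2/r_0 .$$

Iterating this inequality proves the claim.

(ii) The matrix $G_Y$ is invertible. With the symmetric matrix $A=G_Y^{1/2}\Lambda G_Y^{1/2}$, Eq. (2) reads

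$$\alpha^{(t)}=G_Y^{-1/2}A^2(A^2+\bar\delta I)^{-1}G_Y^{-1/2}\mathbf k_Y(y_t).$$

Thus $\|\alpha^{(t)}\|_2\le\|G_Y^{-1}\|\,\|\mathbf k_Y(y_t)\|_2$ for every $\Lambda$. The right-hand side tends to zero as $|y_t|\to\infty$.

(iii) For $j=2,3$, let

$$A_j(y)=\int\bar k(y,z_1)\bar k(z_1,z_2)\cdots\bar k(z_{j-1},z_j)\,d\widehat P^{\otimes j}(z).$$

If some $z_i$ lies outside $B(y,\ell)$, the integrand is at most $e^{-\ell^2/(6\sigma^2)}=(r_0/8)^3$. Hence $A_j\le2(r_0/8)^j$ on $S$. Now write

$$W(W^2+\bar\delta I)^{-1}=\bar\delta^{-1}W-\bar\delta^{-1}(W^2+\bar\delta I)^{-1}W^3,$$

and note that $\|W^3\bar k(\cdot,y)\|\le b^3A_3(y)$. If $\|\widehat m_{t-1}\|\le2$ and $y_t\in S$, we obtain

$$\|\widehat m_t\|\le\frac{b^2A_2(y_t)}{\bar\delta}+\frac{b^4A_3(y_t)}{\bar\delta^2}\le\frac{r_0}8+\frac{r_0}{16}<\frac{r_0}2 .$$

At an accurate time, $a\le\|\widehat m_t\|\le2$. An accurate time followed by an observation in $S$ is therefore the last one. Conditioning successively at the accurate times proves the bound. □

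As an example, take a stable linear model with nondegenerate Gaussian noise, fixed Gaussian kernels, and $\varepsilon,\delta\ge T^{-K}$ for some $K$. We can choose $r_0$ to be a negative power of $T$. With probability tending to one, $S$ contains all points of norm at least $C\sqrt{\log T}$, so $q_S\ge T^{-C'}$. Thus the lifetime is at most polynomial in $T$ even for the model of the Kalman filter.

## 4 The Lifetime in Mixing State-Space Models

### 4.1 Assumptions

Let $g(y|x)$ be the observation density, and let $p(y)=\int g(y|x)\,d\pi(x)$.

**(A1)** The state transition is $\rho(x,x')\pi(dx')$, where $\rho\in\mathscr H\otimes\mathscr H$ and $0<\rho_-\le\rho\le\rho_+$. The covariance operator $C_{XX}=E\widehat C$ is injective.

**(A2)** The density $g$ is positive, bounded and continuously differentiable in $y$, with $|\nabla_y\log g|\le C(1+|\log g|)$. Uniformly in $x$,

$$|y|^{-\lambda}\,y\cdot\nabla_y\log g(y|x)\to-\lambda_0\qquad(|y|\to\infty).\tag{6}$$

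Either $\lambda>0$ and $\lambda_0>0$, in which case we put $\gamma=1$, or $\lambda=0$ and $\lambda_0>d$, in which case we put $\gamma=1-d/\lambda_0$.

**(A3)** As $T\to\infty$, we have $\varepsilon\to0$, $T\varepsilon^4\to\infty$, $\delta=T^{-\beta+o(1)}$ and $T\sigma^d=T^{\beta_*+o(1)}$, where $\beta,\beta_*>0$.

Assumption (A1) places the density ratios of the predictive laws in the RKHS, as is assumed for the kernel sum rule in [8]. It implies $1=\int\rho(\cdot,x')\,d\pi(x')\in\mathscr H$. It holds for a positive transition matrix with the delta kernel, and for a smooth positive transition density on a closed cube with a Matérn kernel.

Assumption (A2) covers $y_t=\psi(x_t)+\text{noise}$ with bounded $\psi$. Isotropic Gaussian noise gives $\gamma=1$. Student noise with $n_0$ degrees of freedom gives $\gamma=n_0/(n_0+d)$, and we call this case the *Student model*.

We say that the bandwidth *shrinks* if $\sigma(\log T)^j\to0$ for every $j$. For a fixed bandwidth, $\beta_*=1$.

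### 4.2 The Equation for the Total Weight

The next theorem separates the filter into its direction and its total weight. It places no restriction on the length of the run.

**Theorem 4.1** *Assume (A1)–(A3) with a shrinking bandwidth, and fix $0<\beta'<\beta_*$. There are numbers $\zeta_T\to0$ such that the following holds with probability tending to one over the training record. For all $t\ge1$ and all $y_1,\dots,y_t$ in $\{p\ge T^{-\beta'}\}$, we have $s_t>0$ and*

$$\Big\|\frac{\widehat m_t}{s_t}-m_t\Big\|\le\zeta_T,\qquad \frac1{s_t}=e^{\xi_t}\Big(1+\frac{\delta}{s_{t-1}^2p_t^2}\Big),\qquad|\xi_t|\le\zeta_T.\tag{7}$$

*In the Student model with a sufficiently small fixed bandwidth, the same holds with $\limsup_T\zeta_T\le C\sigma^{1/C}$, where $C$ depends only on the model and $k_{\mathscr X}$.*

The proof is in the appendix. The errors in Eq. (7) are relative, and remain small when $s_t$ is arbitrarily close to zero. This is essential, because survival is decided when $s_t$ is of order $\delta$. Additive error bounds such as those of [9] cannot distinguish recovery from extinction at that scale.

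### 4.3 The Lifetime

With $D_t$ as in Eq. (5), let

$$\tau=\min\{t\ge1:D_t<\delta\}.$$

This time depends only on $\delta$, the true model and the test sequence. Extend that sequence to negative times, and let $D_t^*$ be the version of $D_t$ in which the predictive densities condition on the infinite past. Put

$$\theta(u)=\Pr(D_1^*<u),\qquad F(u)=P_Y(\{p<u\}).$$

Lemma A.3 shows that $\theta(u)\asymp F(u)=u^{\gamma+o(1)}$ as $u\to0$.

**Theorem 4.2** *Assume (A1) and (A2), and let $T\to\infty$.*

*(i) Assume (A3). Suppose that the bandwidth shrinks, or that the model is the Student model and the bandwidth is fixed and sufficiently small. Then*

$$\frac{\log N}{\log T}\to\gamma\min\{\beta,\beta_*\}\quad\text{in probability}.$$

*(ii) Assume (A3) with a shrinking bandwidth and $\beta<\beta_*$. Then $N/\tau\to1$ and $\sup_{t\ge\tau}\|\widehat m_t\|\to0$ in probability. Moreover,*

$$\Pr\big(\theta(\delta)N>z\big)\to e^{-z}\qquad(z>0).$$

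*(iii) In the Student model, fix $K>0$. For any choice of $\varepsilon,\delta,\sigma\ge T^{-K}$ with $\sigma\le K$, possibly depending on the training record, $N\le T^{\gamma+o_p(1)}$.*

The proof is in the appendix. By (i), the exponent in (iii) is attained with $\beta\ge1$ and a small fixed bandwidth. For scalar Cauchy noise it is $1/2$.

### 4.4 Discussions

The two terms in the minimum correspond to two causes of extinction. An observation with density of order $\delta$ can kill the filter even when many training points lie near it. An observation with density well below $1/(T\sigma^d)$ typically has no training point nearby. Decreasing $\delta$ postpones the first cause until the second takes over. Part (iii) shows that choosing the parameters by validation, as suggested in [8], does not avoid the second.

Some implementations divide the weights by their sum after each step [11]. The proof of Theorem 4.1 applies to the KBR filter with this modification, by taking $s_{t-1}=1$ in each update. The normalized filter is then accurate at every step until the first observation with $p(y_t)<T^{-\beta'}$. It therefore runs for at least $T^{\gamma\beta_*-o_p(1)}$ steps for every $\beta$, which is a gain of a power of $T$ when $\beta<\beta_*$.

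We have not determined the behavior of the normalized filter after that time. For Gaussian noise with a fixed bandwidth, for large fixed bandwidths, and for models outside (A1), we have only upper bounds on the lifetime.

## 5 Conclusions

The KBR filter has a finite lifetime on unbounded observations, even when it is consistent at every fixed time. The cause is the squared regularization, which makes the total weight follow a quadratic recursion. For mixing models this recursion determines the exponent of the lifetime. When the bandwidth shrinks and the regularization is the limiting factor, it also determines the time of extinction and its limit law.

## Appendix: Proofs of Theorems 4.1 and 4.2

The letter $C$ denotes constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### A.1 The KBR Weights Near One Point

We begin with two deterministic lemmas. They describe the weights through an equivalent kernel, a viewpoint due to Silverman [13]. The decay estimate uses the exponential conjugation of Combes and Thomas [6].

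Let $\varphi=\varphi_1$ and $k(z,z')=\varphi(z-z')$. Let $\mu$ be the measure with masses $\mu_i>0$ at finitely many points $z_i$, and let $W=\sum_i\mu_ik(\cdot,z_i)\otimes k(\cdot,z_i)$. For $\eta>0$, write

$$h=(W+\mathrm i\eta I)^{-1}k(\cdot,0)=h_1-\mathrm ih_2$$

with real $h_1,h_2$. Then $h_1$ is the function in Eq. (4) for the constant $\eta^2$ and the observation $0$. We have $\varphi*(h\mu)+\mathrm i\eta h=\varphi$, that is,

$$\varphi*(h_1\mu)+\eta h_2=\varphi,\qquad \varphi*(h_2\mu)=\eta h_1.\tag{8}$$

Throughout this subsection, $\mu(\mathbb R^d)\le e^L$ and $\eta\ge e^{-L}$. Fix a grid of cubes of side at most $L^{-2}$, and call a cube *near* if it meets $B(0,2L^2)$.

**Lemma A.1** *Suppose that $L^{-K}\le\mu(Q)/|Q|\le L^K$ for all near cubes $Q$. For $L\ge L_0(d,K)$, the functions $H_1=(1+\eta)^2h_1$ and $H_2=(1+\eta)h_2$ satisfy*

$$\|H_j\|_\infty+\|\nabla H_j\|_\infty\le L^{C},\qquad\int_{|z|\ge L^2}|H_j|\,(d\mu+dz)\le e^{-L},$$

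*where $C=C(d,K)$.*

*Proof* Let $|b|=L^{-2/3}$. Put $h^b(z)=e^{b\cdot z}h(z)$ and

$$\varphi^b(z)=e^{b\cdot z}\varphi(z)=e^{|b|^2/2}\varphi(z-b)\le1 .$$

Then $\varphi^b*(h^b\mu)+\mathrm i\eta h^b=\varphi^b$. Integrating against $\overline{h^b}\,d\mu$ gives

$$\frac{e^{|b|^2/2}}{(2\pi)^d}\int\big|\widehat{h^b\mu}(\omega)\big|^2e^{-\mathrm ib\cdot\omega-|\omega|^2/2}\,d\omega+\mathrm i\eta\|h^b\|_{L^2(\mu)}^2=\int\varphi^b\,\overline{h^b}\,d\mu,$$

where the hat denotes the Fourier transform.

Multiply by $e^{-\mathrm i\pi/4}$ and take real parts. The frequencies $|\omega|\le L^{2/3}/2$ contribute a nonnegative amount, since $|b\cdot\omega|<\pi/4$ there. The others contribute at most

$$Ce^{L-L^{4/3}/16}\|h^b\|^2_{L^2(\mu)}\le\frac\eta5\|h^b\|^2_{L^2(\mu)}$$

in absolute value. As $1/\sqrt2-1/5>1/2$, the Cauchy–Schwarz inequality gives $\|h^b\|_{L^2(\mu)}\le2e^{L/2}/\eta$. Hence $\int|h^b|\,d\mu\le2e^L/\eta$.

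The equation for $h^b$ now gives $\eta|h^b|\le3e^{2L}$ everywhere. The second equation in (8) gives $\eta^2e^{b\cdot z}|h_1(z)|\le2e^L$. Choosing $b$ parallel to $z$, we obtain

$$|H_j(z)|\le8\exp(3L-L^{-2/3}|z|).\tag{9}$$

This proves the bound on the integrals.

Next, let $\chi$ have a smooth, even, compactly supported Fourier transform equal to one on the unit ball, and put $\chi_L=L^d\chi(L\,\cdot)$. The squared RKHS norm of $f$ is $(2\pi)^{-d}\int|\widehat f|^2e^{|\omega|^2/2}d\omega$. Splitting $f=f*\chi_L+(f-f*\chi_L)$ and applying Cauchy–Schwarz to the second term yields

$$\|\nabla f\|_\infty\le CL\|f\|_\infty+Ce^{-L^2/8}\|f\|.\tag{10}$$

Both $H_j$ have RKHS norm at most $4e^{3L}$, so it remains to bound their suprema.

Let $M=\|h\|_\infty$, which is at most $1/\eta$. Taking the inner product of $(W+\mathrm i\eta I)h=k(\cdot,0)$ with $h$ shows that $\int|h|^2d\mu\le M$.

If $M\ge1$, Eq. (9) places the maximum in $B(0,L^2)$. By Eq. (10), $|h|\ge M/2$ on a ball of radius $1/(CL)$ around it. This ball has $\mu$-mass at least $L^{-d-K}/C$, so $M\le CL^{d+K}$.

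In all cases, therefore, $(1+\eta)M\le CL^{d+K}$. This bounds $H_2$, and also $H_1$ when $\eta\le1$. For $\eta>1$, Eq. (8) gives $|H_1|\le2\int|H_2|\,d\mu\le L^C$. □

**Lemma A.2** *Let $f_i$ and $\bar f$ lie in the unit ball of a Hilbert space, and let $\zeta\le L^{-2}$. Suppose that the cubes have side at most $\zeta$ and that every near cube satisfies*

$$\big|\mu(Q)-|Q|\big|\le\zeta|Q|,\qquad\Big\|\sum_{z_i\in Q}\mu_if_i-|Q|\bar f\Big\|\le\zeta|Q|.$$

*There is $K_d\ge2$, depending only on $d$, such that for $L\ge L_0(d)$,*

$$\Big\|(1+\eta^2)\sum_i\mu_ih_1(z_i)f_i-\bar f\Big\|\le\zeta L^{K_d}+Ce^{-L}.$$

*Proof* Put $I_j=\int h_j\,dz$. On each near cube, replace $h_j$ by its value at the center. Lemma A.1 shows that, with $E=\zeta L^C+Ce^{-L}$,

$$\Big\|\sum_i\mu_ih_1(z_i)f_i-I_1\bar f\Big\|+\Big|\int h_1d\mu-I_1\Big|\le\frac{E}{(1+\eta)^2},\qquad\Big|\int h_2d\mu-I_2\Big|\le\frac E{1+\eta}.$$

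Integrating Eq. (8) over $\mathbb R^d$ gives $\int h_1d\mu+\eta I_2=1$ and $\int h_2d\mu=\eta I_1$. Therefore

$$|(1+\eta^2)I_1-1|=\Big|I_1-\int h_1d\mu+\eta\Big(\int h_2d\mu-I_2\Big)\Big|\le2E,$$

and the assertion follows. □

### A.2 Proof of Theorem 4.1

*Step 1: the training record.* Let $R$ be the Hilbert–Schmidt operator with $Rk_{\mathscr X}(\cdot,x)=\rho(x,\cdot)$. Then $E\widehat C_+=C_{XX}RC_{XX}$.

After $j$ steps the chain is within $(1-\rho_-)^j$ of $\pi$ in total variation. Summing covariances shows that $\widehat m_0$, $\widehat C$ and $\widehat C_+$ are within $O_p(T^{-1/2})$ of their means. With $J_\varepsilon=C_{XX}(C_{XX}+\varepsilon I)^{-1}$, it follows that

$$\widehat R=J_\varepsilon RJ_\varepsilon+O_p(\varepsilon^{-2}T^{-1/2}).$$

The self-adjoint contractions $J_\varepsilon$ converge strongly to $I$, and $R$ is compact. Thus $\|\widehat R-R\|\to0$ in probability.

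Let $\beta_0=(\beta_*-\beta')/(d+3)$, and divide $\mathbb R^d$ into cubes of side $\sigma T^{-\beta_0}$. Call a cube *populated* if $P_Y(Q)\ge T^{-\beta'}|Q|/2$. Such a cube has $TP_Y(Q)\ge T^{3\beta_0+o(1)}$, so there are at most $T$ of them. Put

$$\widehat C_Q=\frac1T\sum_{i:Y_i\in Q}k_{\mathscr X}(\cdot,X_i)\otimes k_{\mathscr X}(\cdot,X_i).$$

We claim that, with probability tending to one,

$$\|\widehat C_Q-E\widehat C_Q\|\le T^{-\beta_0}P_Y(Q)\quad\text{for all populated }Q.\tag{11}$$

We use the following inequality [5, Proposition 2]. The average of $n$ i.i.d. vectors in a separable Hilbert space, with norm at most one and second moment at most $v$, is within $2(2/n+\sqrt{v/n})\log(2/u)$ of its mean with probability at least $1-u$.

Split the indices into residue classes modulo $j=\lceil\log^2T\rceil$. The law of each subsample is within $T(1-\rho_-)^j$ of an i.i.d. law in total variation. Apply the inequality in the Hilbert–Schmidt norm, with $v=P_Y(Q)$ and $u=T^{-2}$. The relative error is at most $T^{-3\beta_0/2+o(1)}$, and a union bound over classes and cubes proves Eq. (11).

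*Step 2: one correction with a shrinking bandwidth.* Assume Eq. (11). Let $w\in\mathscr H$ satisfy $\|w\|\le\|R\|+1$ and $w\ge\rho_-/2$. Let $0<s\le2$ and $p(y)\ge T^{-\beta'}$. Define

$$q=\int g(y|x)w(x)\,d\pi(x)\asymp p(y),\qquad d\nu=\frac{g(y|\cdot)\,w}{q}\,d\pi,\qquad\eta=\frac{\sqrt\delta}{sq}.$$

Let $\widehat m$ be the output of the correction at $y$ with prior weights $sw(X_i)/T$. We claim that

$$\|(1+\eta^2)\widehat m-m_\nu\|\le\Delta_T,\tag{12}$$

where $\Delta_T\to0$ does not depend on $w$, $s$ or $y$.

By scaling, this correction is the one in Sect. A.1 with

$$z_i=\frac{Y_i-y}{\sigma},\qquad\mu_i=\frac{w(X_i)}{Tq\sigma^d},\qquad f_i=k_{\mathscr X}(\cdot,X_i).$$

For large $T$, the total mass is at most $C/(p(y)\sigma^d)\le T$, and $\eta\ge\sqrt\delta/C$. We may thus take $L=(\beta+1)\log T$.

By (A2), $\log(g(\cdot|x)+u)$ is Lipschitz with constant $C\log(1/u)$ for $0<u\le1/2$. Hence, when $|y'-y|\log(1/u)\le1$,

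$$|g(y'|x)-g(y|x)|\le C|y'-y|\log(1/u)\,\big(g(y|x)+u\big).\tag{13}$$

Taking $u=T^{-\beta'}$ gives

$$\int|g(y'|x)-g(y|x)|\,d\pi(x)\le C\sigma L^3p(y)\qquad(|y'-y|\le3\sigma L^2).$$

Consequently all near cubes are populated. For each of them, in the original coordinates, Eq. (11) gives

$$\big\|\widehat C_Qw-q|Q|\,m_\nu\big\|\le C(T^{-\beta_0}+\sigma L^3)\,q|Q|.$$

Now $\sum_{Y_i\in Q}\mu_if_i=\widehat C_Qw/(q\sigma^d)$, and its inner product with $1$ is the mass of the cube. Lemma A.2 applies with $\bar f=m_\nu$ and $\zeta=C(T^{-\beta_0}+\sigma L^3)$. This proves Eq. (12).

*Step 3: one correction with a fixed bandwidth.* In the Student model, $g(y|x)\asymp(1+|y|)^{-n_0-d}$. Every $y$-derivative of positive order is bounded by a constant times $g/(1+|y|)$. Put

$$V=\frac{1+|y|}\sigma,\qquad L=\min\big\{V^{1/(K_d+3)},\,(\beta+1)\log T\big\}.$$

For small $\sigma$ and large $T$, the total mass is at most $\min\{CV^{n_0+d},T\}\le e^L$.

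Suppose first that $\eta\ge e^{-L}$. On the near cubes, $g(y'|x)/g(y|x)=1+O(L^2/V)$. Step 2 therefore applies with $\zeta=C(T^{-\beta_0}+L^2/V)$, and bounds the left-hand side of Eq. (12) by $C/L+o(1)$.

Otherwise, redefine $L=\log(1/\eta)$, so that

$$V^{1/(K_d+3)}\le L\le(\beta+1)\log T.$$

On the near cubes, $L^{-C}\le p\le C$. They are thus populated, and Lemma A.1 applies.

Let $f(z)$ be the kernel mean of the probability proportional to $g(y+\sigma z|\cdot)\,w\,d\pi$. Then $f(0)=m_\nu$, and the derivatives of $f$ of each order are uniformly bounded. By Eq. (11), on each rescaled near cube,

$$\Big\|\sum_{z_i\in Q}\mu_i\big(f_i-f(z_i)\big)\Big\|\le CT^{-\beta_0}\mu(Q).$$

Lemma A.1 then gives $\|\widehat m-\int h_1f\,d\mu\|\le T^{-\beta_0}L^C+Ce^{-L}$.

Put $B=L^{1/3}$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives $\|f-f*\chi_B\|_\infty\le C_jB^{-j}$ for every $j$. Write $\chi_B=\varphi*\chi^\sharp$. The Fourier transform of $\chi^\sharp$ is $\widehat\chi(\omega/B)e^{|\omega|^2/2}$, and bounding its derivatives gives $\|\chi^\sharp\|_{L^1}\le e^{CB^2}$.

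Integrating the first equation in (8) against $f*\chi^\sharp$ yields

$$\Big\|\int h_1\,(f*\chi_B)\,d\mu-(f*\chi_B)(0)\Big\|\le\eta\,e^{CB^2}\int|h_2|\,dz\le L^Ce^{-L+CL^{2/3}}.$$

Since $\int|h_1|\,d\mu\le L^C$, taking $j$ large again bounds the left-hand side of Eq. (12) by $C/L+o(1)$.

In both cases $L\ge\sigma^{-1/(K_d+3)}$ for large $T$. Hence Eq. (12) holds with $\Delta_T=C\sigma^{1/(K_d+3)}+o(1)$.

*Step 4: iteration.* Increase $\Delta=\Delta_T$ by $o(1)$ so that it also bounds $\|\widehat R-R\|$ and $\|\widehat m_0-m_\pi\|$ with probability tending to one. We construct probabilities $\nu_t$, starting from $\nu_0=\pi$, such that

$$0<s_t\le2,\qquad\|\widehat m_t/s_t-m_{\nu_t}\|\le2(1+\|1\|)\Delta.\tag{14}$$

Suppose this holds at $t-1$, and put $w=\widehat R\widehat m_{t-1}/s_{t-1}$. In RKHS norm, and hence uniformly, $w$ is within $C\Delta$ of

$$Rm_{\nu_{t-1}}=\int\rho(x,\cdot)\,d\nu_{t-1}(x)\ge\rho_- .$$

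For small $\Delta$, Eq. (12) therefore applies with $s=s_{t-1}$ and $y=y_t$. Let $\nu_t$ be the resulting $\nu$. Taking the inner product with $1$ gives

$$|(1+\eta^2)s_t-1|\le\|1\|\Delta.\tag{15}$$

Equations (12) and (15) prove Eq. (14) at time $t$.

We compare $\nu_t$ with $\pi_t$ in the Hilbert metric $d_H(\nu,\nu')=\operatorname{osc}\log(d\nu/d\nu')$, as in [12]. Multiplication by a positive likelihood preserves this metric. By Birkhoff's theorem [2], a transition with $\rho_-\le\rho\le\rho_+$ contracts it by the factor $(\rho_+-\rho_-)/(\rho_++\rho_-)$. Thus

$$d_H(\nu_t,\pi_t)\le C\Delta+\frac{\rho_+-\rho_-}{\rho_++\rho_-}\,d_H(\nu_{t-1},\pi_{t-1}).$$

It follows that $d\nu_t/d\pi_t=1+O(\Delta)$ and $q/p_t=1+O(\Delta)$, uniformly in $t$. Together with Eqs. (14) and (15), this proves Eq. (7) with $\zeta_T=C\Delta_T$. □

### A.3 Small Values of $D_t$

The next lemma concerns only the true model. Its first part adapts Breiman's argument for products with a regularly varying factor [3].

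**Lemma A.3** *Assume (A1) and (A2). The following hold as $u\to0$.*

*(a) For every $z>0$, $F(zu)/F(u)\to z^\gamma$. Uniformly in $t$,*

$$\Pr(D_t<u)\asymp F(u),\qquad\frac{\Pr(D_t<zu)}{\Pr(D_t<u)}\to z^\gamma .$$

*These relations also hold for $D_t^*$, and uniformly conditionally on the observations before $t$.*

*(b) Uniformly in $t\ne t'$, $\Pr(D_t<u,\ D_{t'}<u)=o(F(u))$.*

*(c) The variable $\theta(u)\min\{t\ge1:D_t<u\}$ converges in law to the standard exponential distribution.*

*Proof* (a) Consider the mixtures $\int g(\cdot|x)\,d\nu(x)$ with $1/C\le d\nu/d\pi\le C$, and their weighted geometric means. All these functions are comparable to $p$ and satisfy Eq. (6) uniformly.

Let $G,G_1$ be two of them. For a unit vector $e$, put $I(r)=\int_r^\infty G_1(se)s^{d-1}ds$. Equation (6) gives

$$-\frac d{dr}\,\frac{G_1(re)\,r^d}{\lambda_0r^\lambda-d}=(1+o(1))\,G_1(re)\,r^{d-1}.$$

Hence $-rI'(r)/I(r)\sim\lambda_0r^\lambda-d$, while $-r\,\partial_r\log G(re)\sim\lambda_0r^\lambda$. Along the ray, $d\log I/d\log G$ therefore tends to $\gamma$, uniformly in $e$, $G$ and $G_1$.

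For small $u$, the set $\{G<u\}$ meets each ray in a half-line, whose endpoint tends uniformly to infinity. Integrating over $e$, we see that $\widetilde F(u)=\int_{\{G<u\}}G_1$ satisfies

$$\widetilde F(zu)/\widetilde F(u)\to z^\gamma\quad\text{uniformly in }G,G_1.\tag{16}$$

The case $G=G_1=p$ is the claim about $F$. It also follows that $\widetilde F\asymp F$.

By conditioning on the past, it suffices to study $D_1$ with an arbitrary law for $x_0$. Summation by parts gives

$$D_1=\prod_{j\ge1}p(y_1,\dots,y_j)^{2^{-j}}=G(y_1)Z,\qquad G(y_1)=\prod_{j\ge1}p(y_1\mid y_2,\dots,y_j)^{2^{-j}},$$

where $Z$ depends only on $y_2,y_3,\dots$.

By (A1), the law of $x_1$ given any later observations has a density with respect to $\pi$ between two positive constants. Thus $G$, and the density $G_1$ of $y_1$ given all later observations, belong to the class above. Consequently,

$$\Pr(D_1<u\mid y_2,y_3,\dots)=\widetilde F(u/Z).$$

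Every predictive density lies between $\rho_-p$ and $\rho_+p$. Hence $Z\asymp\prod_{j\ge1}p(y_{j+1})^{2^{-j}}$, and in particular $Z\le C$. The inequality of arithmetic and geometric means gives

$$E\,Z^{-7\gamma/4}\le C\sum_{j\ge2}2^{1-j}E\big[p(y_2)^{-7\gamma/8}p(y_{j+1})^{-7\gamma/8}\big]\le C\Big(\int p^{1-7\gamma/8}\Big)^2.$$

The last integral is finite because $F(u)=u^{\gamma+o(1)}$.

Potter's bound [1, Theorem 1.5.6], together with $F\le1$, gives $F(zu)\le Cz^{3\gamma/2}F(u)$ for $z\ge1$ and $u\le1$. So $\widetilde F(u/Z)/F(u)$ lies between $1/C$ and $CZ^{-3\gamma/2}$, and is uniformly integrable. Assertion (a) now follows from Eq. (16).

The event $\{D_1<u,\ p(y_1)\ge Ju\}$ forces $Z\le C/J$. The same estimates therefore give

$$\Pr\big(D_t<u,\ p(y_t)\ge Ju\big)\le CJ^{-\gamma/4}F(u).\tag{17}$$

(b) By Eq. (17), the probability is at most $CJ^{-\gamma/4}F(u)+CF(Ju)^2$. Let $u\to0$ and then $J\to\infty$.

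(c) For $t>J$, define

$$D_t^{[J]}=\prod_{j=0}^Jp(y_{t+j}\mid y_{t-J},\dots,y_{t+j-1})^{2^{-j}},\qquad A_t=\{D_t^{[J]}<u,\ p(y_t)<Ju\}.$$

By Birkhoff's contraction, $D_t/D_t^{[J]}=(1+o(1))\,D_{t+J+1}^{2^{-J-1}}$ uniformly as $J\to\infty$. There are thus numbers $b_J\to0$ such that $|\log(D_t/D_t^{[J]})|\le b_J$ unless $D_{t+J+1}<e^{-J}$. By (a) and Eq. (17),

$$\limsup_{u\to0}\ \sup_{t>J}\frac{\Pr(A_t\,\triangle\,\{D_t<u\})}{F(u)}\le C\big(J^{-\gamma/4}+J^\gamma F(e^{-J})+b_J\big).\tag{18}$$

The right-hand side tends to zero as $J\to\infty$. The same bound holds with $D_t^*$.

Fix a large $J$. The events $A_t$ have a common probability $\theta_J(u)\asymp F(u)$, and any $j$ distinct ones have joint probability at most $(\rho_+F(Ju))^j$. The $n$-step transition density tends uniformly to one. Hence the joint probability is $(1+o(1))\theta_J(u)^j$ when the gaps between the indices tend to infinity.

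The factorial moments of $\sum_{J<t\le z/\theta_J(u)}1_{A_t}$ therefore tend to $z^j$, and this count is asymptotically Poisson with mean $z$. Equation (18) and a union bound let us replace $A_t$ by $\{D_t<u\}$ and $\theta_J$ by $\theta$, with an error that vanishes as $J\to\infty$. □

### A.4 Proof of Theorem 4.2

*Step 1: survival.* While Eq. (7) holds, the variables in Eq. (5) satisfy

$$v_1=c_1,\qquad v_{t+1}=e^{\xi_t}(v_t^2+c_{t+1}),\qquad\frac1{s_t}=e^{\xi_t}\Big(1+\frac{v_t^2}{c_{t+1}}\Big).\tag{19}$$

Fix $0<b\le1/2$, and suppose that $\zeta=\zeta_T\le\min\{a,b\}/4$. Choose $J$ so large that

$$\sum_{j\ge1}(1-b/4)^{jJ}\le b/8,\qquad(1+b/2)^{2^J}\ge b^{-2}.$$

Call $c_1,\dots,c_n$ *mild* if all its terms are at most $1-b$, and any two terms exceeding $b^2/32$ have indices at least $J$ apart. For a mild sequence,

$$v_t\le e^\zeta\sum_{j=0}^{t-1}(1-b/4)^jc_{t-j}\le e^\zeta(1-3b/4)\le1-b/2\qquad(t\le n).\tag{20}$$

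The middle inequality follows by summing the small and large terms separately. The first follows by induction, because $v\le1-b/2$ implies $e^\zeta v^2\le(1-b/4)v$.

Call $t$ *exceptional* if $c_j>\delta^{3/4}$ for some $j\ge1$ in $[t-\log^2T,\,t]$. At any other $t\le n$, Eq. (20) gives $v_t\le\delta^{2/3}$ for large $T$. Since $c_{t+1}\ge\delta/C$, Eqs. (7) and (19) give $\|\widehat m_t-m_t\|\le3\zeta+o(1)$, so $t$ is accurate.

By Lemma A.3(a), each $t$ is exceptional with probability at most $CF(\delta^{1/4})\log^2T=o(1)$. Among $n$ times, only $o_p(n)$ are therefore exceptional.

*Step 2: the lower bound in (i).* Choose $0<\beta''<\beta'<\min\{\beta,\beta_*\}$, and let $n=\lfloor T^{\gamma\beta''}\rfloor$ and $b=1/2$. For a fixed bandwidth, take $\sigma$ small enough that $\zeta_T\le a/4$ eventually. This choice does not depend on $\beta'$.

By Lemma A.3(a), with probability tending to one, all $t\le n$ have $p(y_t)\ge T^{-\beta'}$ and $c_t\le b^2/32$. Theorem 4.1 and Step 1 give $N\ge n-o_p(n)$. Since $\beta''$ can be arbitrarily close to $\min\{\beta,\beta_*\}$, the lower bound follows.

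*Step 3: proof of (ii).* Choose $\beta<\beta'<\beta_*$. Fix $z>0$ and $b<a/2$, and let $n=\lceil z/\theta(\delta)\rceil$. Consider the event that $\tau\le n$ and, up to time $2n$:

- every observation has $p(y_t)\ge T^{-\beta'}$;
- every $c_t$ is at most $1/b$ and lies outside $[1-b,1+b]$;
- any two terms $c_t$ exceeding $b^2/32$ have indices at least $J$ apart.

By Lemma A.3, this event fails with probability at most $e^{-z}+Czb^\gamma+o(1)$. We work on this event and on the event of Theorem 4.1.

The sequence $c_1,\dots,c_{\tau-1}$ is mild. By Step 1, all but $o_p(n)$ of the times before $\tau$ are accurate.

At time $\tau$, we have $v_\tau\ge e^{-\zeta}(1+b)$. Equation (19) gives $e^{-\zeta}v_{t+1}\ge(e^{-\zeta}v_t)^2$. Thus, for large $T$ and $1\le j\le n$,

$$s_{\tau+j-1}=\frac{c_{\tau+j}}{v_{\tau+j}}\le c_{\tau+j}\,(1+b/2)^{-2^j}\le b .$$

The last inequality uses $c_{\tau+j}\le b^2/32$ for $j<J$, and $c_{\tau+j}\le1/b$ for $j\ge J$.

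By Eq. (7), $\|\widehat m_t\|\le2s_t$ at these times. At $j=n$, this is smaller than every power of $1/T$. Theorem 3.1(i) applies with $r_0$ a fixed power of $1/T$, so the filter is trapped. Hence $\|\widehat m_t\|\le2b<a$ for all $t\ge\tau$, and

$$\tau-o_p(n)\le N<\tau .$$

Let $T\to\infty$, then $b\to0$, and then $z\to\infty$. Together with Lemma A.3(c), this proves (ii).

*Step 4: the remaining upper bounds.* Apply Theorem 3.1(iii) with a deterministic $r_0\ge T^{-C}$, so that $\ell\le C\sigma\sqrt{\log T}$. By (A1), $q_S\ge\rho_-P_Y(S)$.

Let $T^{-C}\le u\le T^{-1/C}$. Then $p\le Cu$ on the $\ell$-neighborhood of $\{p<u\}$. For a shrinking bandwidth this follows from Eq. (13). For the Student model with bounded bandwidth it follows from $p(y)\asymp(1+|y|)^{-n_0-d}$.

A point outside $S$ has $\widehat P(B(y,\ell))\ge\max\{r_0/8,1/T\}$. Markov's inequality and Fubini's theorem give

$$E\,P_Y(\{p<u\}\setminus S)\le CF(u)\,\frac{u\,\ell^d}{\max\{r_0,1/T\}}.$$

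If the last fraction tends to zero, then $q_S\ge\rho_-F(u)/2$ with probability tending to one. Consequently $N=O_p(1/F(u))$. We use this in three ways.

- For a shrinking bandwidth, take $r_0=T^{-C}$ with $C$ large, and $u=(T\sigma^d\log^dT)^{-1}$. This gives the exponent $\gamma\beta_*$. Together with (ii), it completes (i) in this case.
- Under the conditions of (iii), take $r_0=T^{-C}$ and $u=(T\log^dT)^{-1}$, and replace $\ell$ by its deterministic upper bound $C\sqrt{\log T}$. This only decreases $S$, and the resulting set does not depend on the tuning parameters. We obtain (iii).
- For a fixed bandwidth under (A3), $\|\widehat R\|=O_p(1)$. Thus $r_0=\delta/\log T$ is admissible with probability tending to one. Taking $u=\delta/\log^{d+1}T$ gives the exponent $\gamma\beta$. Together with (iii), it completes (i). □
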